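# Adaptive Programs That Run as Fast as Their Best Recurrence

Claude

*Autonomous unpublished manuscript*

**Abstract.** In adaptation-based programming, a recursive function offers several ways to handle a call and learns which one to use. The existing convergence theorem needs independent inputs, descending contexts, call-invariant costs, and termination of every choice. It also counts bad runs without bounding their duration. We give guarantees on total running time that need none of these assumptions.

A program consists of $M$ guarded rules. The benchmark is any time bound that a recurrence over the guards proves for some way of choosing among the rules. The adaptive is not told the recurrence. Let $S$ be the sum and $B$ the maximum of these bounds over an arbitrary input sequence. For worst-case recurrences, a simple adaptive solves all inputs in time $S+6MB$. For expected-time recurrences of randomized programs, a second adaptive takes expected time $(1+\varepsilon)S+\tilde O(MDB/\varepsilon^3)$, where $D\le M$ is the depth of the recurrence. The first additive term is optimal up to a constant. The second is optimal up to logarithmic factors for fixed $\varepsilon$.

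## 1 Introduction

A programmer often knows several correct ways to reduce a problem without knowing which combination is fastest. A sorting function can split a list or sort it by insertion. A constraint solver can apply many branching rules, some of which are disastrous on some formulas.

Bauer, Erwig, Fern, and Pinto [1] proposed to leave such decisions to *adaptives*, values that change in response to feedback. Their recursive functions map each call to one of $N$ contexts and learn a table that assigns one of $K$ actions to each context. They show convergence to the best table when inputs come from a fixed distribution, all choices terminate, contexts descend along the recursion, and the cost of a call does not depend on how its context was reached. They leave the general problem open.

These conditions are restrictive. A context is only a summary of the argument, so the decisions of a caller normally do affect the cost of the callee. Moreover, a small number of bad runs is little comfort when one bad run can take exponential time.

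Running all tables in parallel avoids both problems, but costs a factor $K^N$. Running all actions in parallel at each call can cost a factor $K$ at every level of the recursion.

In this paper we show that a polynomial overhead suffices. All that is needed is that some resolution of the choices could be proved fast in the usual way, by a recurrence. Nobody has to find the proof, and the remaining choices may behave arbitrarily or diverge. The contributions are as follows.

1. An evaluation scheme in which each rule quotes a price to its caller and pays for its own steps and calls. Guards may overlap, and calls may depend on the results of earlier calls.
2. An adaptive that matches every worst-case recurrence up to an additive term $6MB$ (Theorem 1). On a single input, with no training, this replaces the factor $K^N$ by $6NK+1$.
3. An adaptive that matches every expected-time recurrence up to a factor $1+\varepsilon$ and an additive term independent of the number of inputs (Theorem 2). This is the main result.
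4. Lower bounds that match both additive terms, and an exponential lower bound for benchmarks that are not backed by a recurrence (Theorem 3).

Section 2 defines programs and recurrences. Section 3 presents the adaptives, and Section 4 proves the bounds. Section 5 gives examples, Section 6 discusses related work, and Section 7 concludes.

## 2 Programs and Recurrences

### 2.1 Guarded Rules

A *program* has a set of calls and $M$ *rules*. Each call has at least one correct result. A rule consists of a *guard*, which says to which calls it applies, and a *body*.

The body is a sequential computation that may toss coins, issue recursive calls, inspect their results, and return. It need not terminate. Issuing a call counts as a step, and every body performs at least one step. We assume that rules are partially correct: a body that receives correct results can only return a correct result. Bodies have no side effects, so they can be abandoned at any point.

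A function with $N$ contexts and $K$ actions has $M=NK$ rules. Since guards may overlap, a programmer who is unsure about the right notion of context can include several. The numbers of rules then add.

*Time* is the total number of steps executed in bodies, including abandoned ones. We do not count bookkeeping. In our scheme this amounts to a constant number of arithmetic operations per step and at most two searches for the cheapest applicable rule per body started.

### 2.2 Recurrences

Let $T$ assign a bound $T(r)\in[1,\infty]$ to every rule. We extend it to calls by
$$T(x)=\min\{T(r): r\text{ applies to }x\}.$$
An *environment* for a body answers its calls with correct results and may stop it at any point. The environment may use the past and its own randomness, but not the body's future coins. We write $w$ for the number of steps the body itself performs and $y_1,y_2,\dots$ for the calls it issues.

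**Definition.** $T$ is a *recurrence* if, for every rule $r$ with $T(r)<\infty$, every call to which $r$ applies, and every environment,
$$\mathbb E\Big[w+\sum_i T(y_i)\Big]\le T(r).\tag{1}$$
It is a *worst-case recurrence* if the inequality holds for every outcome of the coins.

This is the familiar form of a running time analysis. A programmer who knew $T$ would always use a rule attaining $T(x)$, and would solve $x$ in expected time at most $T(x)$. Nothing is required of rules with $T(r)=\infty$.

The expectation in (1) is over the program's coins, while the argument is the worst one that the guard admits. Suppose that the distribution of a body's step count and of the contexts of its calls depends only on its own context and action. Then the exact expected costs of any table form a recurrence, with $T=\infty$ on unused actions. In that case our benchmark includes the optimal table.

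A recurrence has *depth at most $D$* if the rules with finite bounds have ranks $\rho(r)\in\{1,\dots,D\}$ with the following property. Whenever $r$ can issue a call $y$ with $T(y)<T(r)$, some rule $r'$ that applies to $y$ has $T(r')=T(y)$ and $\rho(r')<\rho(r)$.

Ranking the rules by their bounds shows that **every recurrence has depth at most $M$**. Calls with $T(y)\ge T(r)$ are unrestricted, so the recursion itself may be arbitrarily deep.

Throughout, $x_1,\dots,x_m$ is an arbitrary sequence of inputs, each revealed after the previous one has been solved. We assume that their bounds are finite and put
$$S=\sum_j T(x_j),\qquad B=\max_j T(x_j).$$

## 3 Priced Adaptives

We use the interface of [1], in which `value` reads an adaptive and `adapt` updates it with feedback. Each rule has its own adaptive. Its value gives the terms on which the rule is run, and its feedback is the outcome and expense of one run.

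```haskell
data Terms   = Terms {price, cap, caution :: Double}
data Outcome = Done | Refused | Overrun  deriving Eq
```

Prices start at 1 and never decrease.

### 3.1 Recursive Adaptation with Prices

The procedure $\mathit{solve}(x,\mathit{limit})$ either refuses the call $x$ or delivers a result together with a price. It repeats the following.

1. Let $r$ be a cheapest rule that applies to $x$, and let $p$ be its price, with $p=\infty$ if no rule applies. We call $p$ a *quote* for $x$. If $p\ge\mathit{limit}$, refuse.
2. Set $\mathit{limit}'=p/2$ with probability equal to the `caution` of $r$. Otherwise set $\mathit{limit}'=p$.
3. Make an *attempt*: run the body of $r$ on $x$ with fresh coins, handling each call $y$ by $\mathit{solve}(y,\mathit{limit}')$. The *expense* $X$ of the attempt starts at 0. Each step of the body adds 1, and each delivered result adds its price. The attempt ends as `Overrun` as soon as $X$ exceeds the `cap` of $r$, as `Refused` if one of its calls is refused, and as `Done` if the body returns.
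4. Adapt $r$ with the outcome and $X$. If the outcome is `Done`, deliver the result at price $p$.

An input $x$ is handled by $\mathit{solve}(x,\infty)$, and the adaptives are kept from one input to the next. By partial correctness, all delivered results are correct.

The *loss* of a finished attempt is $X-p$ if it is `Done`, and $X$ otherwise. A caller pays only the quoted price, however much time was wasted below it. This keeps the cost of exploration from multiplying along the recursion.

**Lemma 1.** Prices strictly decrease along nested attempts, and no rule has two unfinished attempts at once. At every moment, the time used equals the sum of the prices of the solved inputs, the losses of the finished attempts, and the expenses of the unfinished attempts.

*Proof.* An attempt nested in one at price $p$ has a price below $\mathit{limit}'\le p$. The outer rule still has price at least $p$, so it is not selected again.

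The sum of all expenses is the number of steps plus the prices delivered to callers. Each `Done` attempt delivers its price exactly once, either to a caller or for an input. Subtracting the prices of all `Done` attempts gives the identity. ∎

It remains to design adaptives whose prices stay close to or below $T$, and whose losses are paid for by price increases.

### 3.2 Trackers

The first adaptive stores only a price. It raises the price whenever an attempt proves it too low for a worst-case bound.

```haskell
newtype Tracker = Tracker Double          -- initially 1

instance Adaptive Tracker where
  type Value    Tracker = Terms
  type Feedback Tracker = (Outcome,Double)
  value (Tracker p)             = Terms p (2*p) 0
  adapt (Refused,x) (Tracker p) = Tracker (p+x)
  adapt (_,x)       (Tracker p) = Tracker (max p x)
```

### 3.3 Accounts

A tracker follows the worst outcome it has seen, which may be far above the mean. The second adaptive therefore accumulates losses as a debt, which may be negative. It raises its price only when the debt is too large to be plausibly due to chance.

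Its parameters are $\varepsilon\in(0,1]$ and a depth bound $D$, for which $M$ is always a valid choice. Put
$$\eta=\frac{\varepsilon}{6D},\qquad \alpha(p)=\frac{\varepsilon}{60\ln^2(ep)},\qquad h(p)=\frac{12\ln(2M)}{\alpha(p)^2}.$$

```haskell
data Account = Account Double Double      -- initially price 1, debt 0

instance Adaptive Account where
  type Value    Account = Terms
  type Feedback Account = (Outcome,Double)
  value (Account p _) = Terms p (2*p / alpha p) (alpha p)
  adapt (o,x) (Account p d)
      | d' > h p * p = Account ((1+eta)*p) 0
      | otherwise    = Account p d'
      where d' = d + x - (if o == Done then p else 0)
```

To see the purpose of `caution`, consider a body that with equal probability issues no call or two calls priced just below $p$. Its debt would be an almost unbiased random walk with steps of size $p$. An occasional attempt that refuses expensive calls keeps the profitable outcome and cheaply drops the other. This gives the debt a downward drift.

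## 4 Convergence and Optimality

### 4.1 Worst-Case Recurrences

For a rule $r$, let $B_r$ be the smaller of $B$ and the supremum of $T(x)$ over the calls to which $r$ applies.

**Theorem 1.** For every program, every worst-case recurrence, and every input sequence, trackers solve all inputs in total time at most
$$S+6\sum_r B_r\ \le\ S+6MB.$$

*Proof.* We first show by induction over the updates that the price of each rule $r$ is at most $T(r)$. While this holds, every quote for a call $y$ is at most $T(y)$. So an attempt of $r$ at price $p$ has $X\le w+\sum_iT(y_i)\le T(r)$. If the attempt is `Refused`, its last call $y$ was not paid for and had a quote of at least $p$. Then $T(y)\ge p$, and hence even $X+p\le T(r)$. Both updates thus preserve the claim.

By Lemma 1 and the claim, every attempt of $r$ has price $p\le B_r$. We compare its loss with the price increase $\Delta$ that it causes.

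- If it is `Done`, the loss is $X-p\le\Delta$.
- If it is `Refused`, the loss is $X=\Delta$.
- If it is an `Overrun`, then $2p<X\le3p$, and the loss is $X\le2(X-p)=2\Delta$.

In the first two cases $X\le 2p$, so the new price is always at most $3p\le3B_r$. The losses of $r$ therefore sum to at most $6B_r$.

There are at most $M$ unfinished attempts, each with expense at most $3B$. Lemma 1 thus bounds the time at every moment, so the run ends. Applying the lemma at the end gives the stated bound. ∎

### 4.2 Expected-Time Recurrences

**Theorem 2.** For every program, every recurrence of depth at most $D$, and every input sequence, accounts solve all inputs almost surely, in expected total time at most
$$(1+\varepsilon)S+O\!\left(\varepsilon^{-3}\,MDB\,\ln(2M)\ln^4(eB)\right).$$
The implied constant is absolute.

The key step is to show that a rule whose price is high enough, relative to the quotes for its calls, is unlikely ever to exceed its debt threshold.

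We state this for an abstract *supplier* in place of the recursive uses of $\mathit{solve}$. For each call, a supplier makes a finite nondecreasing sequence of quotes, each at least 1. The call is refused at the first quote that reaches the limit. If there is no such quote, a correct result is delivered at the last quote. The supplier does not otherwise depend on the limit, and it cannot see the body's future coins.

**Lemma 2.** Consider an attempt of a rule $r$ whose account has price $p$, and write $\alpha=\alpha(p)$. Suppose that $p\ge(1+10\alpha)T(r)$, and that every quote for a call $y$ with $T(y)<T(r)$ is at most
$$p\,\big(T(y)/T(r)\big)^{1+10\alpha}.\tag{2}$$
Let $Z$ be the loss of the attempt divided by $p$. Then $\mathbb E\exp(\alpha^2Z/12)\le1$.

*Proof.* Call the attempt *normal* if its limit is $p$ and *cautious* if its limit is $p/2$. Run both versions with the same coins and supplier. They agree until the first quote of at least $p/2$, at which point the cautious one ends. Let $Z_1$ and $Z_2$ be their respective losses divided by $p$. Then $Z$ equals $Z_2$ with probability $\alpha$ and $Z_1$ otherwise, and this choice is independent of both.

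*The normal attempt.* Let $w$ be its number of steps and $X$ its expense. Let $s_1p,s_2p,\dots$ be the prices it pays, so that $0<s_i<1$. Let $F$ and $O$ be the events that it is `Refused` and `Overrun`, respectively. Define
$$V=\frac wp+\sum_i s_i(1-s_i).$$

For a paid call $y_i$, put $t_i=T(y_i)/T(r)$. We have $t_i\ge s_i^{1/(1+10\alpha)}$, by (2) if $t_i<1$ and trivially otherwise. Since $10\alpha\le1$, this gives
$$t_i\ \ge\ s_i\exp\big(5\alpha\ln(1/s_i)\big)\ \ge\ s_i+5\alpha s_i(1-s_i).$$
We also have $w/T(r)\ge(1+5\alpha)w/p$. On $F$, the refused call $y$ had a quote of at least $p$, so $T(y)\ge T(r)$ by (2). Dividing (1) by $T(r)$ therefore yields
$$\mathbb E\big[X/p+5\alpha V+\mathbf 1_F\big]\le1.$$
As $Z_1=X/p-1+\mathbf 1_F+\mathbf 1_O$, we obtain
$$\mathbb EZ_1\le-5\alpha\,\mathbb EV+\Pr(O).\tag{3}$$

*The cautious attempt.* Let $A$ be the event that it is `Done`. Its steps and payments are among those of the normal attempt. Each of its payments has $s_i<1/2$, and thus $s_i\le2s_i(1-s_i)$. Hence
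$$Z_2\le2V-\mathbf 1_A.\tag{4}$$

*Negative parts.* Write $Z=Z^+-Z^-$ for the decomposition into positive and negative parts. We claim that
$$Z_1^-,\ Z_2^-\ \le\ 2V+\mathbf 1_A.\tag{5}$$
A negative part is at most 1, and it vanishes unless the attempt is `Done`. So the only case to check is that the normal attempt is `Done` and the cautious one is not. Then some call had a quote of at least $p/2$ and was paid for, so it has $s_i\ge1/2$. This gives $Z_1^-\le1-s_i\le2s_i(1-s_i)\le2V$.

*The drift.* Combining (3), (4), and (5), and using $5(1-\alpha)-2\ge2$, we get
$$\mathbb EZ\le-\alpha\,\mathbb E[2V+\mathbf 1_A]+(1-\alpha)\Pr(O)\le-\alpha\,\mathbb EZ^-+(1-\alpha)\Pr(O).$$
On $O$ we have $Z_1>2/\alpha$, so $(1-\alpha)\Pr(O)\le(\alpha/2)\,\mathbb EZ^+$. It follows that $(1-\alpha/2)\,\mathbb EZ^+\le(1-\alpha)\,\mathbb EZ^-$, and hence
$$\mathbb EZ^+\le(1-\alpha/2)\,\mathbb EZ^-.\tag{6}$$

Finally, let $\lambda=\alpha^2/12$. The cap ensures $|Z|\le2/\alpha+1\le3/\alpha$, so $|\lambda Z|\le\alpha/4$. From $e^u\le1+u+u^2$ for $|u|\le1$ we get
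$$\mathbb Ee^{\lambda Z}\le1+\lambda\big((1+\alpha/4)\,\mathbb EZ^+-(1-\alpha/4)\,\mathbb EZ^-\big).$$
By (6) this is at most 1, because $(1+\alpha/4)(1-\alpha/2)\le1-\alpha/4$. ∎

The relative drift in (6) does not depend on $D$. Depth enters only through the spacing $\eta$ of the prices, which is why the final bound is linear in $D$.

We also use Ville's inequality: a nonnegative supermartingale that starts at 1 ever reaches $a>0$ with probability at most $1/a$.

*Proof of Theorem 2.* The proof has four steps.

*Step 1: losses.* The losses of one rule at one price $p$ sum to at most $(h(p)+3/\alpha(p))\,p\le2h(p)p$. Prices are powers of $1+\eta$, and $h$ is increasing. So if all attempts so far have price at most $U$, the total loss is at most
$$4MU\,h(U)/\eta.\tag{7}$$
The expenses of unfinished attempts are capped, so by Lemma 1 the time stays bounded as long as $U$ does. Since $U$ does not grow during an outermost attempt, every attempt ends.

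*Step 2: barriers.* Let $\beta=\varepsilon/6$, and for $u\ge1$ define
$$f(u)=u\exp\!\Big(2\beta-\frac{\beta}{\ln(eu)}\Big).$$
Then $e^\beta u\le f(u)\le e^{2\beta}u$. For $1\le v\le u\le p$, using $10\alpha(p)=\beta/\ln^2(ep)$,
$$\frac{f(v)}{f(u)}=\frac vu\exp\!\Big(-\frac{\beta\ln(u/v)}{\ln(eu)\ln(ev)}\Big)\le\Big(\frac vu\Big)^{1+10\alpha(p)}.\tag{8}$$

For an integer $z\ge0$ and a rule with $T(r)<\infty$, let the *barrier* $b_z(r)$ be the power of $1+\eta$ satisfying
$$(1+\eta)^{z+\rho(r)-1}f(T(r))\ \le\ b_z(r)\ <\ (1+\eta)^{z+\rho(r)}f(T(r)).$$
Note that $b_{z+1}(r)=(1+\eta)b_z(r)$. Let $\sigma_z$ be the first moment at which the price of some rule $r$ exceeds $b_z(r)$, and let $\sigma_{-1}$ be the start of the run.

Consider an attempt of $r$ at price $p=b_z(r)$. We check that the hypotheses of Lemma 2 hold until $\sigma_z$. First, $p\ge e^\beta T(r)\ge(1+10\alpha(p))T(r)$. Second, suppose that $r$ issues $y$ with $T(y)<T(r)$, and take $r'$ as in the definition of depth. Before $\sigma_z$, every quote for $y$ is at most
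$$b_z(r')\le(1+\eta)^{z+\rho(r)-1}f(T(y))\le p\,\frac{f(T(y))}{f(T(r))}.$$
Together with (8), this gives (2).

*Step 3: barriers are rarely crossed.* Fix $z$ and $r$, let $p=b_z(r)$ and $\lambda=\alpha(p)^2/12$, and condition on the history up to a finite $\sigma_{z-1}$. No attempt of $r$ at price $p$ has begun by then.

List the attempts of $r$ at price $p$ that begin before $\sigma_z$. By Lemma 1 they do not overlap. Call one *interrupted* if $\sigma_z$ occurs during it, through the update of another rule. Give an interrupted attempt the factor 0, and give any other the factor $e^{\lambda Z}$, where $Z$ is its loss divided by $p$.

Given the past, each factor has expectation at most 1. To see this, define a supplier that behaves like $\mathit{solve}$ until $\sigma_z$. At $\sigma_z$ it delivers a correct result for the pending call at its last quote. Afterwards it makes the single quote 1 for each call. This supplier satisfies (2), since all barriers are at least 1. It produces the real loss whenever the attempt is not interrupted, so Lemma 2 applies.

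The running product of the factors is thus a nonnegative supermartingale. If $r$ is the rule that crosses its barrier at $\sigma_z$, then none of its attempts was interrupted, and its debt exceeded $h(p)p$. The product then exceeds $e^{\lambda h(p)}=2M$. Ville's inequality and a union bound over the rules give
$$\Pr(\sigma_z<\infty\mid\sigma_{z-1}<\infty)\le\tfrac12.$$
Hence $J=\min\{z\ge 0:\sigma_z=\infty\}$ satisfies $\Pr(J\ge z)\le2^{-z}$.

*Step 4: the total time.* Put $R=e^{3\beta}(1+\eta)^J$. Since $(1+\eta)^D\le e^\beta$, the price of each rule $r$ stays at most $R\,T(r)$ forever. Thus input $x_j$ has price at most $R\,T(x_j)$, and every attempt has price at most $RB$. By Step 1 the run ends almost surely. By Lemma 1 and (7), its time is at most
$$RS+4M\,RB\,h(RB)/\eta.$$

The tail bound on $J$ gives $\mathbb E(1+\eta)^J\le1/(1-\eta)$, so
$$\mathbb ER\le\frac{e^{\varepsilon/2}}{1-\varepsilon/6}\le1+\varepsilon.$$
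The last inequality holds at $\varepsilon=0$ and $\varepsilon=1$, and in between by convexity.

Similarly $\mathbb ER^2=O(1)$, because $(1+\eta)^2\le49/36<2$. Since $\ln(eRB)\le\ln(eR)\ln(eB)$, we get $\mathbb E[R\ln^4(eRB)]=O(\ln^4(eB))$. Substituting the definitions of $h$ and $\eta$ completes the proof. ∎

Letting $\varepsilon$ decrease makes the average excess time vanish.

**Corollary.** Split the inputs into consecutive groups of sizes $2^k$, for $k=0,1,\dots$, and run group $k$ with fresh accounts and $\varepsilon=2^{-k/4}$. The expected time for the first $m$ inputs is at most
$$S+O\big(m^{3/4}MDB\ln(2M)\ln^4(eB)\big).$$

*Proof.* By Theorem 2, group $k$ exceeds its share of $S$ by $O(2^{3k/4}MDB\ln(2M)\ln^4(eB))$. Sum over all $k$ with $2^k\le m$. ∎

### 4.3 Lower Bounds

The lower bounds apply to every *scheduler*. A scheduler knows the guards and has black-box access to the bodies. It may be randomized, may start any applicable rule on any call it has seen, and may interleave, suspend, resume, or abandon attempts. It obtains results only from attempts that return.

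**Theorem 3.** For every scheduler the following hold.

**(a)** For all positive integers $M$ and $B$, there is a program with $M$ rules, a worst-case recurrence, and one input of bound $B$ on which the expected time is at least $MB/2$.

**(b)** For all integers $2\le D\le M\le b$, there is a program with $M$ rules, a recurrence of depth at most $D$, and $D-1$ inputs with $b\le B\le2b$ on which the expected time is at least $(D-1)MB/8$.

**(c)** For every $n$, there is a deterministic terminating program with descending contexts and $2n+1$ rules, and an input that some table solves in $n+1$ steps, on which the expected time is at least $2^{n-1}$.

*Proof.* In each case we choose the program at random and bound the average time.

(a) All rules apply to the input. One uniformly chosen rule returns after $B$ steps, and the others run forever. Give the chosen rule the bound $B$ and the others the bound $\infty$.

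Consider the run in which nothing returns, and order the rules by when one of their attempts first reaches $B$ steps. The position of the chosen rule is uniform, and the real time is at least $B$ times that position.

(b) Choose distinct rules $z_1,\dots,z_{D-1}$ uniformly. Input $x_j$ admits all rules except $z_1,\dots,z_{j-1}$. Every body takes one step. On $x_j$, rule $z_j$ returns with probability $1/b$. In all other cases the body issues the call $x_j$ again and passes on its result.

Put $T(z_j)=b+j-1$ and $\rho(z_j)=j$. Give all other rules the bound $b+D-1$ and rank $D$. Then $T(x_j)=T(z_j)$. On $x_j$, rule $z_j$ satisfies $1+(1-1/b)T(x_j)\le T(z_j)$, and every other applicable rule $r$ satisfies $1+T(x_j)\le T(r)$. So $T$ is a recurrence of depth at most $D$, with $B=b+D-2\le2b$.

Condition on $z_1,\dots,z_{j-1}$ and on the history until $x_j$ is revealed. Then $z_j$ is uniform among $n_j=M-j+1$ rules. Until some attempt on $x_j$ returns, the run agrees with one in which no attempt on $x_j$ ever returns, and that run is independent of $z_j$. In its first $t$ steps it tries $z_j$ on $x_j$ at most $t/n_j$ times in expectation.

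Hence $x_j$ is solved within $t$ steps with probability at most $t/(n_jb)$, and its expected time is at least $n_jb/2$. Summing over $j$ gives at least $(D-1)Mb/4\ge(D-1)MB/8$.

(c) Calls are bit strings of length at most $n$, the context is the length, and the input is the empty string. For each length below $n$, two rules append 0 or 1 and recurse, in one step. The rule for length $n$ returns after one step on a uniformly chosen secret string, and after $2^n$ steps on any other.

The table that spells the secret takes $n+1$ steps. A scheduler that finishes within $t<2^n$ steps must have tried the secret, which has probability at most $t/2^n$. Its expected time is thus at least $2^{n-1}$. ∎

Part (a) matches Theorem 1. In part (b) we have $S\le(D-1)B$, so for $M\ge32$ the time exceeds $2S$ by at least $(D-1)MB/16$. This matches Theorem 2 for fixed $\varepsilon$, up to logarithmic factors. Part (c) shows that no polynomial overhead is possible against the actual running time of the best table on the given input.

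## 5 Examples

**Adaptive Sorting.** Consider the function of [1] that chooses between insertion sort and a merge step, with the exact list length as context. Let $T^*(n)=O(n\log n)$ be the best bound that a worst-case recurrence gives for any hybrid of the two methods.

Repeated halving of $n$ produces at most two lengths per level, so $\sum_rB_r=O(n\log n)$. By Theorem 1, trackers sort any $m$ lists of length $n$ in time $mT^*(n)+O(n\log n)$. In particular, the very first list takes time $O(n\log n)$. The adaptives used for such functions in [1] run every action to completion in every context, and so spend $\Omega(n^2)$ expected time on random lists while learning.

**Adaptive Selection.** Let rule $r_k$ perform one round of randomized quickselect, under the guard that the length is at most $(5/4)^k$. On a list of length $n$ the round takes at most $cn$ steps, and the expected length of the recursive argument is at most $3n/4$. Then $T(r_k)=16c\,(5/4)^k$ is a recurrence, because
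$$cn+16c\cdot\tfrac54\cdot\tfrac34\,n=16cn.$$

A call can stay in its size class, and its cost depends on more than the class. So contexts do not descend, and costs are not call-invariant. Theorem 2 nevertheless applies with $D=O(\log n)$. It continues to apply after adding any other partially correct rules, including ones that diverge.

## 6 Related Work

The starting point of this paper is the convergence theorem of Bauer et al. [1], whose sorting example follows Lagoudakis and Littman [2]. That theorem allows general numeric costs and optimizes an average over inputs. Ours concern running time and the worst call within each guard, so they do not subsume it. We also do not address the conjecture in [1] about contextual bandits.

Universal search [3] and universal restarts [4] bound total time without knowing which candidate or cutoff is good. Algorithm configuration with runtime guarantees [5] does the same for a distribution of inputs. Applied to an adaptive function, these methods treat each of the $K^N$ tables as a separate candidate. Rerooted Levin tree search [6] obtains exponential savings by decomposing a search into subtasks, with guarantees that depend on a supplied policy and rerooting weights.

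Hahn et al. [7] prove convergence and PAC results for recursive Markov decision processes. There the observed state determines the transition law, and all strategies are assumed to terminate in finite expected time. Dong, Van Roy, and Zhou [8] handle aggregated states, but with a fixed horizon, bounded rewards, and no recursion. We know of no earlier polynomial bound on total time for branching recursion with arbitrary arguments and nonterminating choices.

Several ingredients have precedents. Trackers raise optimistic estimates and charge wasted work to the increases, as in learning real-time search [9], its minimax version [10], and learning depth-first search on AND/OR graphs [11]. Rules that pay one another appear in Holland's bucket brigade [12] and Baum's economies of agents [13]. Oesterheld, Demski, and Conitzer [14] hold hypotheses to their promises by means of budgets.

Removing the best choice after each phase, as in Theorem 3(b), is a device from lower bounds for sleeping experts [15]. Parts (a) and (c) are standard needle-in-a-haystack arguments.

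## 7 Conclusions and Future Work

A recursive program with choices can approach the best time bound that a recurrence over its guards can prove. It needs no training phase and no assumptions about the inputs or the bad choices. The optimal additive cost is $\Theta(MB)$ for worst-case recurrences. For expected-time recurrences it is $\tilde\Theta(MDB)$ at any fixed accuracy.

Some questions remain open. Theorem 3(b) uses overlapping guards and several inputs, and we do not know whether the factor $D$ is needed for disjoint contexts or for a single input. We have not optimized the constants, the logarithms, or the dependence on $\varepsilon$ in Theorem 2. We have also not measured the bookkeeping overhead of an implementation.
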